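\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bI}{\bar{I}}
\newcommand{\bh}{\bar{h}}
\newcommand{\bD}{\bar{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\hf}{\tfrac12}
\allowdisplaybreaks

\begin{document}

\title{Private Information Retrieval over the Gaussian MAC with $N$ Databases: The Many-Message Capacity to Within $1/N$ and Its Transition from $1+\mathrm{SNR}$ to $\frac12+\mathrm{SNR}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study one-round private information retrieval (PIR) from $N\geq 2$ non-colluding replicated databases. The answers have power $P$ each and are added by a real Gaussian multiple access channel (MAC) with unit gains and unit noise. The length of the queries is not restricted. We consider the limit of the capacity as the number of messages grows, and write it as $\frac12\log(\rho+\kappa)$, where $\rho=N^2P/4$. Known lattice schemes correspond to $\kappa=\frac12$ for even $N$. We first prove upper and lower bounds that differ only by a floor function. They show that this capacity equals $\frac12\log(1+\rho)$ whenever $N/(2\rho+2)$ is an integer, and is within $1/N$ nats of that value at every power. We then prove that $1-c(P\log N)^{1/5}\leq\kappa\leq\frac12+c/\sqrt{P}$ for all $N$ and $P$, where $c$ is an absolute constant. Thus both endpoints of the gap between $\frac12+\mathrm{SNR}$ and $1+\mathrm{SNR}$ occur as limits. Up to a factor $\log N$, the power of a single database decides which one occurs. The value of $\kappa$ in the remaining window, and the exact capacity for a fixed number of messages, are left open.
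\end{abstract}

\section{Introduction}
In private information retrieval (PIR) \cite{Chor}, a user obtains one of $M$ messages from $N$ replicated databases, and no single database may learn which one. Sun and Jafar \cite{SJ} found the capacity when the answers arrive on separate noiseless links. Banawan and Ulukus \cite{BU} let the answers pass through a multiple access channel (MAC) instead. They showed that privacy costs nothing on the binary additive MAC, and on the conjunction MAC with enough databases. They left the capacity of a general MAC open.

The wireless setting that motivates \cite{BU} is modeled by the Gaussian MAC. Let every database have power $P$, and put $\rho=N^2P/4$. Without privacy the capacity is $\frac12\log(1+4\rho)$. Shmuel and Cohen \cite{SC} combined the scheme of \cite{Chor} with compute-and-forward \cite{NG} to achieve $\frac12\log^+(\frac12+\lfloor N/2\rfloor^2P)$ for every $M$. For even $N$ this is $\frac12\log^+(\frac12+\rho)$. Elimelech and Cohen \cite{EC1} improved the scheme for fading channels. In \cite{EC2} they proved a converse for $N=2$, which tends to $\frac12\log(1+P)$ as $M\to\infty$, and they pointed out that this does not determine the limit of the capacity at a fixed power.

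These results leave the gap between $\frac12+\mathrm{SNR}$ and $1+\mathrm{SNR}$ that is familiar from two-way relaying \cite{WNPS}. It matters most at moderate $\rho$, where the lattice rate is a small fraction of $\frac12\log(1+\rho)$. It is also hard to attack from the converse side, because the databases hold the same data and their answers can be correlated in any way.

In this paper, we study the capacity in the limit $M\to\infty$, for every $N$, with one round of queries of unrestricted length. We give a scheme without lattices that comes within $1/N$ nats of $\frac12\log(1+\rho)$ at every power. For each $N\geq3$ it is exactly optimal at $\lceil N/2\rceil-1$ values of $P$. We then write the capacity as $\frac12\log(\rho+\kappa)$ and prove that $\kappa\to1$ when $P\log N\to0$, while $\kappa\to\frac12$ when $P\to\infty$. Both statements are uniform in $N$. Hence, at the same large $\rho$, many weak databases approach the upper endpoint, and a few strong databases stay near the lower endpoint whatever code they use.

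We pass through a secrecy problem in which every database is an eavesdropper. Links between PIR and secret sharing over noiseless channels appear in \cite{BE,SH}. Our reduction combines compound wiretap coding \cite{LKPS}, the truth-table form of function secret sharing \cite{BGI}, and the noisy copy of an answer used in \cite{EC2}. Correlated codewords were used for the diamond channel in \cite{KLC}. The new elements of our schemes are to make the answers independent quantizations of a simulated channel output, and to let $N$ databases emulate many more quantizers on short blocks. The converse uses an entropy bound of Kolchinsky and Tracey \cite{KT} and an auxiliary noisy output in the manner of Ozarow \cite{Oz}. Its main step compares the answers with conditionally independent replicas of them.

\section{System Model}\label{model}
Each of $N\geq2$ databases stores the independent messages $W_1,\dots,W_M$, which are uniform on $\{0,1\}^L$. To retrieve $W_i$, the user draws queries $Q_1^{[i]},\dots,Q_N^{[i]}$ independently of the messages. We write $Q^{[i]}$ for the queries together with any other randomness of the user. Database $n$ sends a vector $X_n^{[i]}\in\mathbb{R}^t$, which is a function of $(Q_n^{[i]},W_{1:M})$ and satisfies $\E|X_n^{[i]}|^2\leq tP$. Dropping the superscript, the user receives
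\begin{align}\label{channel}
Y=S+Z,\qquad S=X_1+\dots+X_N,
\end{align}
where $Z$ is an independent standard Gaussian vector. Privacy requires
\begin{align}\label{privacy}
(Q_n^{[i]},X_n^{[i]},W_{1:M})\sim(Q_n^{[j]},X_n^{[j]},W_{1:M})\qquad\text{for all }n,i,j.
\end{align}
Reliability requires that $W_i$ be decoded from $(Y,Q^{[i]})$ with error probability tending to zero as $L\to\infty$. Logarithms are natural, and the rate is $L\log2/t$. The supremum of the achievable rates is $C_M$. It is non-increasing in $M$, since the user can include dummy messages in all queries. We define $\rho$, $C_\infty$ and $\kappa=\kappa(N,P)$ by
\begin{align}
\rho=\frac{N^2P}{4},\qquad C_\infty=\lim_{M\to\infty}C_M=\frac12\log(\rho+\kappa).
\end{align}

For random vectors in $\mathbb{R}^t$ we write $\langle A,B\rangle=\E[A\cdot B]/t$ and $\|A\|^2=\langle A,A\rangle$. The Wasserstein distance $\mathsf{W}(A,B)$ is the least value of $\|A-B\|$ over all couplings. A bar on $I$, $h$, $H$ or $D$ means division by $t$. We write $\gamma_v$ for the law $\mathcal{N}(0,vI_t)$ and for its density. The symbol $Z_v$ denotes a fresh independent vector with this law. \emph{Zero-sum noise} of variance $v$ is a fresh jointly Gaussian tuple $G_1,\dots,G_N$ with $G_n\sim\gamma_v$ and $\sum_nG_n=0$. All constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

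Both proofs use the quantity
\begin{align}\label{Gamma}
\Gamma(P)=\sup\Big\{\bI(W;Y|\Omega)-\max_n\bI(W;X_n|\Omega)\Big\}.
\end{align}
The supremum is over all $t$ and all jointly distributed $(\Omega,W,X_1,\dots,X_N)$ with $\|X_n\|^2\leq P$, and $Y$ is given by \eqref{channel}. Here $W$ is a secret and $\Omega$ is public.

Two simplifications leave the supremum unchanged. First, we may require $\|X_n\|^2<P$. To see this, scale the inputs by a factor close to one and use the lower semicontinuity of mutual information. Second, we may take $\Omega$ constant. Indeed, by the law of large numbers there are values $\omega_1,\dots,\omega_k$ over which the conditional informations and powers average nearly to their means. We concatenate $k$ independent blocks with these values.

\section{Main Results and Discussions}
All results concern the model of Section~\ref{model}. The first one holds at every power.

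\begin{theorem}[Upper and lower bounds]\label{thm1}
Let $N\geq2$, $P>0$ and $d=\lfloor N/(2\rho+2)\rfloor$. Then
\begin{align}\label{floor}
\frac12\log\frac{\rho+\frac12}{1-d/N}\;\leq\;C_\infty\;\leq\;\frac12\log(1+\rho).
\end{align}
For every finite $M$, we have $C_\infty\leq C_M\leq\frac12\log(1+\rho)+\frac{1+\log(1+M)}{2M}$.
\end{theorem}

Without the floor in the definition of $d$, the two sides of \eqref{floor} are equal. The floor changes $d/N$ by less than $1/N$, and the function $-\frac12\log(1-x)$ has slope at most one on $[0,\frac12]$. This gives the following.

\begin{corollary}[Exact many-message capacity]\label{cor1}
If $d$ is an integer with $1\leq d<N/2$ and $P=\frac{2(N-2d)}{dN^2}$, then
\begin{align}
C_\infty=\frac12\log(1+\rho)=\frac12\log\frac{N}{2d}.
\end{align}
For all $N\geq2$ and $P>0$, we have $0\leq\frac12\log(1+\rho)-C_\infty<1/N$.
\end{corollary}

Theorem~\ref{thm1} shows that $\frac12\leq\kappa\leq1$. The next two results locate $\kappa$ in this interval.

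\begin{theorem}[Strong databases]\label{thm2}
There is an absolute constant $c$ such that $\kappa(N,P)\leq\frac12+c/\sqrt{P}$ for all $N\geq2$ and $P>0$.
\end{theorem}

\begin{theorem}[Weak databases]\label{thm3}
There is an absolute constant $c$ such that $\kappa(N,P)\geq1-c\,(P\log N)^{1/5}$ for all $N\geq2$ and $P>0$.
\end{theorem}

The upper bounds are proved in Section~\ref{converse} and the lower bounds in Section~\ref{achievability}.

\begin{remark}
By Theorem~\ref{thm2}, $C_\infty<\frac12\log(1+\rho)$ for every $N$ once $P$ exceeds an absolute constant. For each fixed $N$, we get $C_\infty=\frac12\log(\frac12+\rho)+O(P^{-3/2})$ as $P\to\infty$. In contrast, let $\rho=N^\alpha$ with a fixed $\alpha<2$. Then $\kappa\to1$ as $N\to\infty$, by Theorem~\ref{thm3}. For a fixed $\alpha>2$ the limit is $\frac12$.
\end{remark}

\begin{remark}
These results bear on the separability question of \cite{BU}. All of our schemes have two layers. The retrieval layer does not depend on the channel. The other layer is a channel code that must hide its message from each input of the MAC. With this interface, separation loses nothing as $M\to\infty$ (Lemmas~\ref{reduction} and~\ref{tables}). The price is a query whose length is exponential in $ML$.
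\end{remark}

Corollary~\ref{cor1} extends to unequal gains when no database dominates.

\begin{corollary}[Unequal gains]\label{cor2}
Let $Y=\sum_nh_nX_n+Z$ with known gains $h_n$ and powers $P_n$. Put $a_n=|h_n|\sqrt{P_n}$, $A=\sum_na_n$ and $\alpha=\max_na_n/A$. If $\alpha\leq\frac14$, then $0\leq\frac12\log(1+A^2/4)-C_\infty\leq4\sqrt\alpha$.
\end{corollary}

\paragraph{Example: $N=4$, $P=\frac14$.}
Here $\rho=d=1$, so $C_\infty$ is exactly half a bit. The lattice rate of \cite{SC} is $0.292$ bit. The scheme of \cite{SJ} on top of an ordinary MAC code gives $0.375$ bit as $M\to\infty$. The capacity without privacy is $1.161$ bits.

\section{Converse Proof}\label{converse}
We first replace privacy by secrecy. The proof follows the noisy-copy argument of \cite{EC2}, with noises that cancel in the channel.

\begin{lemma}[Reduction to secrecy]\label{reduction}
$C_M\leq\Gamma(P+P/M)+\frac{1}{2M}\log(1+M)$.
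\end{lemma}

\begin{proof}
Add zero-sum noise of variance $P/M$ to the answers, and call the results $\tilde X_n$. This does not change $Y$. The conditional law of $(W_{1:M},\tilde X_n^{[i]})$ given $Q^{[i]}$ depends only on $Q_n^{[i]}$. By \eqref{privacy} and the independence of the messages,
\begin{align}
\sum_{i=1}^M\bI(W_i;\tilde X_n^{[i]}|Q^{[i]})=\sum_{i=1}^M\bI(W_i;\tilde X_n^{[1]}|Q_n^{[1]})\leq\bI(W_{1:M};\tilde X_n^{[1]}|Q_n^{[1]})\leq\hf\log(1+M).
\end{align}
Draw $i$ uniformly, and use $\Omega=(i,Q^{[i]})$, $W=W_i$ and the inputs $\tilde X_n^{[i]}$ in \eqref{Gamma}. Fano's inequality gives $I(W;Y|\Omega)\geq(1-o(1))L\log2$.
\end{proof}

For the rest of this section, fix $(W,X_1,\dots,X_N)$ with $\|X_n\|^2\leq P$, and let
\begin{align}
R=\bI(W;Y)-\max_n\bI(W;X_n).
\end{align}
Let $J$ be an independent uniform index in $\{1,\dots,N\}$. Put $T_n=NX_n$, $T=T_J$, $a=\|T\|^2$ and $\sigma^2=\|S\|^2$. Then $a\leq4\rho$ and $\langle S,T\rangle=\sigma^2$. We may assume $a>0$.

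\begin{lemma}[Second moment bound]\label{moment}
$R\leq\frac12\log\big(1+\sigma^2(a-\sigma^2)/a\big)\leq\frac12\log(1+\rho)$.
\end{lemma}

\begin{proof}
For every $n$ we have
\begin{align}
R\leq\bI(W;Y|X_n)\leq\bh(Y|X_n)-\bh(Z)\leq\hf\log\big(1+\|S-\tfrac{\sigma^2}{a}T_n\|^2\big).
\end{align}
Average over $n$ and use concavity. Finally, $\|S-\frac{\sigma^2}{a}T\|^2=\sigma^2(a-\sigma^2)/a\leq a/4$.
\end{proof}

Lemmas~\ref{reduction} and~\ref{moment} prove the upper bounds in Theorem~\ref{thm1}. For Theorem~\ref{thm2} we need two known facts. The first is Talagrand's inequality \cite{Tal}. The second is a case of the shifted composition rule \cite{AC}.

\begin{lemma}[Transport]\label{transport}
For random vectors $A,B$ and $u,v>0$,
\begin{align}
\mathsf{W}^2(A,\gamma_v)&\leq2v\,\bD(A\|\gamma_v),\label{tal}\\
\bD(B+Z_u\|\gamma_{v+u})&\leq\bD(A\|\gamma_v)+\frac{\mathsf{W}^2(A,B)}{2u}.\label{shift}
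\end{align}
\end{lemma}

\begin{proof}[Proof of \eqref{shift}]
Couple $A$ and $B$ optimally, and let $G\sim\gamma_v$. By the chain rule and convexity, the divergence of $(A,B+Z_u)$ from $(G,G+Z_u)$ is at most $t$ times the right side of \eqref{shift}. Now discard the first component.
\end{proof}

The next lemma extracts a description $U$ of the received sum. The rate pays for everything that an answer reveals about $U$, and also for the distortion of $U$.

\begin{lemma}[Description of the sum]\label{description}
There is a random variable $U$ such that, with $\hat S=\E[S|U]$ and $m=\|S-\hat S\|^2$,
\begin{align}\label{desc}
R\leq\bI(S;Y)-\frac1N\sum_n\bI(X_n;U)-\frac m8.
\end{align}
\end{lemma}

\begin{proof}
Condition on a value of $W$, and let $\mu$ be the law of $S$. Define
\begin{align}
k(x)=\int e^{-|x-x'|^2/8}\mu(dx').
\end{align}
We recall the proof of the bound $I(S;Y)\geq-\E\log k(S)$ from \cite{KT}. Let $f_x(y)=\gamma_1(y-x)$, $q=\int f_x\,\mu(dx)$ and $g=\int\sqrt{f_x}\,\mu(dx)$, so that $k(x)=\int\sqrt{f_x}\,g$. Jensen's inequality gives
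\begin{align}
\E\log\frac{g(Y)}{\sqrt{f_S(Y)}}\leq\E\log k(S),\qquad
\E\log\frac{q(Y)}{\sqrt{f_S(Y)}\,g(Y)}\leq\log\int q=0.
\end{align}
The two left sides add up to $-I(S;Y)$.

Given $S=x$, draw $S'$ from $e^{-|x-x'|^2/8}\mu(dx')/k(x)$. Comparing this kernel with $\mu$ gives $I(S;S')\leq-\E|S-S'|^2/8-\E\log k(S)$. Averaging over $W$, we obtain
\begin{align}
\bI(S;S'|W)+\|S-S'\|^2/8\leq\bI(S;Y|W)=\bI(S;Y)-\bI(W;Y).
\end{align}
Take $U=(W,S')$. Then $m\leq\|S-S'\|^2$ and $\bI(X_n;U)\leq\bI(X_n;W)+\bI(S;S'|W)$, which proves \eqref{desc}.
\end{proof}

From now on, assume that $P$ exceeds a large absolute constant and that $R\geq\frac12\log\rho$. Note that $\rho\geq P$ and $N^2/\rho=4/P$. Put
\begin{align}
s=\|\hat S\|^2,\qquad E_n=T_n-\hat S,\qquad E=E_J,\qquad r=\|E\|^2.
\end{align}
Since $\E[T|U]=\hat S$, we have $\langle\hat S,E\rangle=0$ and $s+r=a$. Also $\sigma^2=s+m$.

By Lemma~\ref{moment}, both $x=\sigma^2$ and $x=a-\sigma^2$ satisfy $x(4\rho-x)/(4\rho)\geq\rho-1$. Equivalently, $|x-2\rho|\leq2\sqrt\rho$. By \eqref{desc}, $m\leq4\log((1+\sigma^2)/\rho)$. Therefore
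\begin{align}\label{sizes}
m=O(1),\qquad s=\Theta(\rho),\qquad r=\Theta(\rho).
\end{align}
Define
\begin{align}
\delta=\bD(Y\|\gamma_{1+s}),\qquad
\eta=\frac1N\sum_n\bI(X_n;U)-\frac12\log\frac ar,\qquad
\Delta=\eta+\delta+\frac m9.
\end{align}
Then $\bI(S;Y)=\frac12\log(1+s)+\frac{m}{2(1+s)}-\delta$. Moreover, $(1+s)r\leq(1+a)^2/4$ and $1\leq a\leq4\rho$. Hence \eqref{desc} gives
\begin{align}\label{master}
R\leq\frac12\log\frac{(1+s)r}{a}-\Delta\leq\frac12\log\Big(\rho+\frac12+\frac1{16\rho}\Big)-\Delta.
\end{align}
In particular $\Delta\leq1/\rho$. We must show that $\Delta$ cannot be very negative.

To this end, we take a weak observation of each $E_n$. Let $\theta=10/r$, and let $G_n$ be $\theta E_n$ plus independent Gaussian noise of variance $1-\theta^2r$. The average signal-to-noise ratio of these observations is
\begin{align}
\lambda=\frac{\theta^2r}{1-\theta^2r}=O(1/\rho).
\end{align}
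Let $U^+=(U,G_1,\dots,G_N)$, and define $v\in[0,1]$ by
\begin{align}\label{vdef}
\frac1N\sum_n\big\|T_n-\E[T_n|U^+]\big\|^2=(1-v)r.
\end{align}
Thus $v$ is the fraction of the residual energy that $U^+$ predicts. The next lemma shows that a code can make $\Delta$ negative only in proportion to $v$.

\begin{lemma}[Auxiliary output]\label{aux}
$\Delta\geq-\lambda v/9$.
\end{lemma}

\begin{proof}
Let $G=G_J$ and $B=\hat S+G+Z_9$. Then $B$ is $(1-\theta)\hat S+\theta T$ plus independent Gaussian noise of variance $10-\theta^2r=\theta(1-\theta)r$. We have $\|B\|^2=s+\theta r$ and $\|B-\hat S\|^2=\theta r$. The error of the best linear estimate of $B$ from $T$ is $(1-\theta)r(s+\theta r)/a$. Bounding $\bh(B|T)$ and $\bh(B|U)$ by Gaussian entropies, we get
\begin{align}
\frac1N\sum_n\bI(X_n;U)\geq\bI(T;U)&\geq\bI(T;B)-\bI(T;B|U)\notag\\
&=\bh(B)-\bh(B|T)-\bh(B|U)+\bh(B|T,U)\notag\\
&\geq\frac12\log\frac ar-\bD(B\|\gamma_{s+10}).\label{aux1}
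\end{align}

Next, $\|G\|^2=1$, so $\bD(G\|\gamma_1|U)=\frac12\log(1+\lambda)-\bI(E;G|U)$. The I-MMSE relation \cite{GSV} and the monotonicity of the estimation error give
\begin{align}
\bI(E;G|U)\geq\frac{\lambda}{2r}\big\|E-\E[E|U,G]\big\|^2\geq\frac\lambda2(1-v).
\end{align}
The last step holds because $(U,G)$ is a function of $(U^+,J)$. Hence $\bD(G\|\gamma_1|U)\leq\lambda v/2$.

Apply \eqref{tal} for each value of $U$. This yields $Z^*\sim\gamma_1$, independent of $U$, with $\|G-Z^*\|^2\leq\lambda v$. Since $\hat S+Z^*$ has the law of $\hat S+Z$, we have $\mathsf{W}(\hat S+G,Y)\leq\sqrt{\lambda v}+\sqrt m$. By \eqref{shift} with $u=9$,
\begin{align}
\bD(B\|\gamma_{s+10})\leq\delta+(\lambda v+m)/9.
\end{align}
Substituting this into \eqref{aux1} proves the lemma.
\end{proof}

It remains to bound $v$. If $v$ were large, the average of independent replicas of the answers would estimate $\hat S$ better than their total information allows.

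\begin{lemma}[Replica bound]\label{replica}
$v=O(P^{-1/2})$.
\end{lemma}

\begin{proof}
Given $U^+$, draw $\tilde T_1,\dots,\tilde T_N$ independently, with $\tilde T_n$ following the conditional law of $T_n$. Put $x=P^{-1/2}$ and $\tau=xr/N$. Define
\begin{align}
Y_0=\hat S+Z_6,\quad Y_1=Y_0+Z_\tau,\quad
\delta_0=\bD(Y_0\|\gamma_{s+6}),\quad\delta_1=\bD(Y_1\|\gamma_{s+6+\tau}).
\end{align}
Data processing and \eqref{shift} give $\delta_1\leq\delta_0\leq\delta+m/10$. We bound $F=\bI(\tilde T_{1:N};Y_0|Y_1)$ from both sides.

\emph{Upper bound.} By conditional independence,
\begin{align}
F\leq\bI(\tilde T_{1:N};U^+|Y_1)\leq\sum_n\bI(\tilde T_n;U^+|Y_1)=\sum_n\big[\bI(T_n;U^+)-\bI(T_n;Y_1)\big].
\end{align}
For each $n$, we have $\bI(T_n;U^+)-\bI(T_n;U)\leq\bI(E_{1:N};G_{1:N}|U)\leq N\lambda/2$. Estimating $Y_1$ by $\frac saT$ gives
\begin{align}
\frac1N\sum_n\bI(T_n;Y_1)\geq\frac12\log\frac{s+6+\tau}{sr/a+6+\tau}-\delta_1\geq\frac12\log\frac ar-\frac{6+\tau}{2r}-\delta_1.
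\end{align}
Since $N^2\lambda=O(1/P)$, it follows that
\begin{align}\label{Fup}
F\leq N(\eta+\delta_1)+\frac x2+O(1/P).
\end{align}

\emph{Lower bound.} Let $\zeta=\frac1N\sum_n\tilde T_n-\hat S$. Then $\E[\zeta|U^+]=\E[S|U^+]-\hat S$. This conditional mean is orthogonal to $\hat S$ and has squared norm at most $m$. Put $v'=\min(v,\frac12)$. By \eqref{vdef} and conditional independence,
\begin{align}
\|\zeta\|^2\leq z:=m+(1-v')r/N.
\end{align}
Thus the replicas estimate $\hat S$ with error at most $z'=(1/z+1/s)^{-1}$. Together with $Y_1$, they estimate $Y_0$ with error at most $(1/(6+z')+1/\tau)^{-1}$. Also $\bh(Y_0|Y_1)=\bh(Y_0)+\bh(Z_\tau)-\bh(Y_1)$. Therefore
\begin{align}\label{Flow}
F\geq\frac12\log\Big(1+\frac{\tau}{6+z'}\Big)-\frac12\log\Big(1+\frac{\tau}{s+6}\Big)-\delta_0+\delta_1.
\end{align}
By \eqref{sizes}, both $z$ and $z'$ are $\Theta(r/N)$, and $N/r=O(1/P)$. Hence
\begin{align}
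\frac{\tau}{6+z'}=\Big(\frac{x}{1-v'}+\frac\tau s\Big)\big(1+O(1/P)\big)=O(x).
\end{align}
Using $y-y^2/2\leq\log(1+y)\leq y$ and $x^2=1/P$ in \eqref{Flow}, we get
\begin{align}\label{Flow2}
F\geq\frac{x}{2(1-v')}-\delta_0+\delta_1-O(1/P).
\end{align}

Finally, $N(\eta+\delta_1)+\delta_0-\delta_1\leq N(\eta+\delta_0)\leq N\Delta\leq N/\rho=O(1/P)$. Comparing \eqref{Fup} and \eqref{Flow2} gives $xv'=O(1/P)$. Since $v\leq2v'$, the lemma follows.
\end{proof}

We can now prove Theorem~\ref{thm2}. Lemmas~\ref{aux} and~\ref{replica} give $\Delta\geq-O(1/(\rho\sqrt P))$. By \eqref{master},
\begin{align}
\Gamma(P)\leq\frac12\log\Big(\rho+\frac12+\frac{c}{\sqrt P}\Big)
\end{align}
for all large $P$. After enlarging $c$, Lemma~\ref{moment} gives the same bound for all other $P$. The bound is continuous in $P$, so Lemma~\ref{reduction} transfers it to $C_\infty$.

\section{Achievability Proof}\label{achievability}

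\subsection{Motivating Example: $N=4$, $P=\frac14$}
The user simulates a channel output $Y^*\sim\gamma_3$ and quantizes it four times with independent codebooks. The quantizations behave like $V_n=Y^*+\xi_n$ with independent $\xi_n\sim\gamma_6$. Database $n$ sends $X_n=V_n/6$, which has power $\frac14$.

The sum of the answers is then $\E[Y^*|V_{1:4}]$, and the estimation error has variance one. The channel adds noise of the same variance, so the true output looks like $Y^*$ and carries $\frac12\log3$ nats. A single answer reveals only its quantization index, of rate $\frac12\log\frac32$. The difference is half a bit.

\subsection{Retrieval Layer: Privacy and Reliability}

\begin{lemma}[Random tables]\label{tables}
$C_M\geq\Gamma(P)$ for every $M$.
\end{lemma}

\begin{proof}
Take a tuple in \eqref{Gamma} with constant $\Omega$ and $\|X_n\|^2<P$. Round the coordinates of $X_n$ toward zero on a large and fine finite grid. This increases neither the power nor $I(W;X_n)$. By lower semicontinuity it decreases $I(W;Y)$ arbitrarily little.

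\emph{Channel code.} Fix $R'>\max_nI(W;X_n)$ and $R''<I(W;Y)-R'$. We code over $k$ blocks of length $t$, with $L=\lfloor kR''/\log2\rfloor$. For each $w\in\{0,1\}^L$, draw $\lceil e^{kR'}\rceil$ independent words from $P_W^{\otimes k}$. To encode $w$, choose one of its words uniformly and pass it through $P_{X_{1:N}|W}^{\otimes k}$.

Let $\pi_n$ be $P_{X_n}^{\otimes k}$ conditioned on the power constraint, an event whose probability tends to one. By the channel coding theorem and the soft covering lemma \cite{Cuff}, some sequence of codebooks has two properties on average over $w$. The decoding error tends to zero. For each $n$, the total variation distance between $\pi_n$ and the law of input $n$ given $w$ also tends to zero.

For each $w$ and $n$, modify input $n$ by a maximal coupling so that its law becomes exactly $\pi_n$. The inputs change with vanishing probability. We obtain a reliable random encoder whose $n$th marginal is $\pi_n$ for every message.

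\emph{Queries and answers.} To retrieve $W_i$, the user runs this encoder on $w_i$ for every possible library $(w_1,\dots,w_M)$, independently for different libraries. Query $n$ is the table of the resulting $n$th inputs. Database $n$ transmits the entry indexed by its actual library.

\emph{Privacy and reliability.} For every $i$, the entries of table $n$ are independent with law $\pi_n$. This proves \eqref{privacy}. The transmitted entries form one encoding of $W_i$, so the user decodes $W_i$ with vanishing error.
\end{proof}

\subsection{General Achievable Scheme}
We prove the lower bound in Theorem~\ref{thm1}. As before, $T_n=NX_n$. If $d=0$, take $W=S\sim\gamma_{2\rho}$ and $T_n=S+G_n$, with zero-sum noise of variance $2\rho$. The value in \eqref{Gamma} is $\frac12\log(1+2\rho)-\frac12\log2$, as required.

Let $d\geq1$. Put
\begin{align}
\nu=\frac{2\rho}{N/d-2}\leq1,\qquad\beta=\frac{2\rho}{2\rho+\nu},\qquad b=\frac{N\nu}{\beta}.
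\end{align}
Let $Y^*\sim\gamma_{2\rho+\nu}$ and $V_k=Y^*+\xi_k$ for $k=1,\dots,N$, with independent $\xi_k\sim\gamma_b$. Write $V=V_{1:N}$. Let $\cK_n=\{n,\dots,n+d-1\}$ modulo $N$, and set
\begin{align}
T_n=\frac\beta d\sum_{k\in\cK_n}V_k.
\end{align}
Then $S=\frac\beta N\sum_kV_k=\E[Y^*|V]$, and $Y^*-S\sim\gamma_\nu$ is independent of $V$. Since $N\nu/d=2\rho+2\nu$, direct calculation gives
\begin{align}\label{calc}
\|T_n\|^2=\beta\Big(2\rho+\frac{N\nu}{d}\Big)=4\rho,\qquad
\bI(V_{\cK_n};Y^*)=\frac12\log\Big(2-\frac{2d}N\Big).
\end{align}

We now realize each $V_k$ by a quantizer. The strong functional representation lemma \cite{LE} provides a variable $\cC_k$, independent of $Y^*$, such that $V_k$ is a function of $(Y^*,\cC_k)$ and $H(V_k|\cC_k)\leq I+\log(1+I)+O(1)$, where $I=I(V_k;Y^*)$. Thus
\begin{align}
I(\cC_k;Y^*|V_k)=H(V_k|\cC_k)-I(V_k;Y^*)=o(t)\qquad\text{as }t\to\infty.
\end{align}
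Choose the $\cC_k$ independently, and write $\cC=\cC_{1:N}$. The pairs $(V_k,\cC_k)$ are independent given $Y^*$. So for every set $\cK$,
\begin{align}\label{excess}
I(\cC_\cK;Y^*|V_\cK)\leq\E\,D\Big(P_{\cC_\cK|Y^*,V_\cK}\Big\|\prod_{k\in\cK}P_{\cC_k|V_k}\Big)=\sum_{k\in\cK}I(\cC_k;Y^*|V_k)=o(t).
\end{align}

Use $W=V$ and $\Omega=\cC$ in \eqref{Gamma}. By \eqref{calc} and \eqref{excess},
\begin{align}\label{leak}
\bI(V;X_n|\cC)\leq\bar H(V_{\cK_n}|\cC_{\cK_n})=\bI(V_{\cK_n},\cC_{\cK_n};Y^*)=\frac12\log\Big(2-\frac{2d}N\Big)+o(1).
\end{align}
Also $\bD(Y^*-S\|\gamma_\nu|V,\cC)=\bI(\cC;Y^*|V)=o(1)$. By \eqref{tal}, there is $Z^*\sim\gamma_\nu$, independent of $(V,\cC)$, with $\|Y^*-S-Z^*\|=o(1)$. Given $\cC$, the vector $Y^*$ is exactly Gaussian. Fix $u>1$ and apply \eqref{shift} given $\cC$, with added noise $u-\nu$. This shows that $\bD(S+Z_u\|\gamma_{2\rho+u}|\cC)=o(1)$. Hence
\begin{align}\label{main}
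\bI(V;Y|\cC)\geq\bI(V;S+Z_u|\cC)=\frac12\log\Big(1+\frac{2\rho}{u}\Big)-o(1).
\end{align}
Subtract \eqref{leak} from \eqref{main}, let $t\to\infty$, and then let $u\downarrow1$. With Lemma~\ref{tables}, this completes the proof of Theorem~\ref{thm1}.

\begin{proof}[Proof of Corollary~\ref{cor2}]
Absorb the gains into the inputs. Lemma~\ref{reduction} holds with noise variance $\max_na_n^2/M$. In Lemma~\ref{moment}, let $J=n$ have probability $a_n/A$, and put $T_n=AX_n/a_n$. Then $\langle S,T\rangle=\sigma^2$ and $\|T\|^2\leq A^2$, which gives the upper bound.

For the lower bound, form $k=\lfloor\alpha^{-1/2}\rfloor$ groups by adding each database in turn to the group of least total amplitude. Every group ends with amplitude at least $A/k-\alpha A$. The members of a group receive the same query and act as one database. By Corollary~\ref{cor1}, the loss is at most $-\log(1-k\alpha)+1/k\leq4\sqrt\alpha$.
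\end{proof}

\subsection{Emulating More Quantizers than Databases}
The previous scheme needs at least $2\rho+2$ quantizers. To prove Theorem~\ref{thm3} we use that many even when $\rho$ is much larger than $N$. Each database sends a randomly chosen quantization, and the other databases cancel the resulting fluctuation under a Gaussian mask. The mask hides the fluctuation only on short blocks, so we need a quantitative construction.

Put $\epsilon=(P\log N)^{1/5}$. We may assume that $\epsilon$ is below a small absolute constant. Note that $\rho/N^2\leq\epsilon^5$.

Suppose first that $\epsilon\rho<1$. Corollary~\ref{cor1} and $C_\infty\geq0$ give $1-\kappa\leq\min\{\rho,2(1+\rho)/N\}$. If $\rho\geq1$, this is at most $4\rho/N\leq4\epsilon^2$. If $\rho<1$, it is at most $(16\rho/N^2)^{1/3}=O(\epsilon)$.

So assume $\epsilon\rho\geq1$, which implies $N\epsilon^3\geq1$. Choose
\begin{gather}
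K=\lceil2\rho+2+\epsilon\rho\rceil,\qquad t=\lceil\rho\,\epsilon^{-2}\log N\rceil,\qquad s=2\rho+1,\notag\\
\beta=\frac{2\rho}{s},\qquad b=\frac K\beta,\qquad\psi=\frac{s}{K-1},\qquad\phi=1-\psi.
\end{gather}
Then $K,b=\Theta(\rho)$, $\phi=\Theta(\epsilon)$, $s\leq b$ and $K\leq t\leq N^{O(1)}$.

\paragraph{Step 1: Quantizations.}
In the \emph{Gaussian model}, $Y^*\sim\gamma_s$ and $V_k=Y^*+\xi_k$ for $k=1,\dots,K$, with independent $\xi_k\sim\gamma_b$. Put $S=\frac\beta K\sum_kV_k$ and $Y=S+Z$. Here $Y^*-S\sim\gamma_1$ is independent of $V=V_{1:K}$, so $(V,Y)$ has the same law as $(V,Y^*)$.

The \emph{actual model} is this model conditioned on
\begin{align}\label{cond}
(t-1)s\leq|Y^*|^2\leq ts,\qquad|\xi_k\cdot Y^*|\leq|Y^*|\sqrt{b/t}\quad(k=1,\dots,K).
\end{align}
Each of these $K+1$ events has probability $\Theta(t^{-1/2})$. The vectors $Y^*,\xi_1,\dots,\xi_K,Z$ remain orthogonal. The second moment of any fixed linear combination of them is between $1-1/t$ and $1$ times its Gaussian value.

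For every set $\cK$ of indices, the actual density satisfies
\begin{align}\label{dom}
p(y^*,v_\cK,y)\leq(c_0\sqrt t)^{|\cK|+1}\,p_{\rm G}(y^*,v_\cK,y),
\end{align}
where $p_{\rm G}$ is the Gaussian density and $c_0$ is absolute. For $(y^*,v_\cK)$ such a bound is immediate from \eqref{cond}. Given $(y^*,v_\cK)$, the two laws of $Y$ differ only in the independent component along $y^*$. Let $j=K-|\cK|\geq1$. After centering, this component has law $\mathcal N(0,1+\beta j/K)$ in the Gaussian model. In the actual model it is a mixture of laws $\mathcal N(z,1)$ with $z^2\leq\beta j^2/(Kt)$. The ratio of the densities is at most $\sqrt2\,e^{j/(2t)}\leq3$. This proves \eqref{dom}.

\paragraph{Step 2: Codebooks.}
Let $\mu=\Lambda\gamma_b$, where $\log\Lambda=ts/(2b)+c_1\epsilon^{-1}\log N$ and $c_1$ is a large absolute constant. Let $\cC_k$ be the unordered set consisting of $V_k$ and an independent Poisson process of intensity $\mu$. Write $\cC=\cC_{1:K}$. We claim that
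\begin{align}
\bI(V;Y|\cC)&\geq\hf\log s-O(\epsilon/\rho),\label{claim1}\\
\bar H(V_k|\cC)&\leq\hf\log(1+2\rho/K)+O(\epsilon/\rho).\label{claim2}
\end{align}

By the Mecke formula \cite{LP}, $(\cC,Y)$ has the density
\begin{align}
f(\cC,y)=\sum_{v\in\cC_1\times\dots\times\cC_K}\frac{p(v,y)}{\prod_k\mu(v_k)}
\end{align}
with respect to $K$ independent Poisson processes and Lebesgue measure. By the chain rule, $D(Y\|\gamma_s|\cC)\leq\E\log(f(\cC,Y)/\gamma_s(Y))$. Group the tuples $v$ by the set $\cK$ on which they agree with $V$, and apply Jensen's inequality given $(V,Y)$. Since $p_{\rm G}(v_\cK,y)=\gamma_s(y)\prod_{k\in\cK}\gamma_b(v_k-y)$, the bound \eqref{dom} gives
\begin{align}
D(Y\|\gamma_s|\cC)&\leq\E\log\sum_\cK\frac{p(V_\cK,Y)}{\gamma_s(Y)\prod_{k\in\cK}\mu(V_k)}\notag\\
&\leq\log(c_0\sqrt t)+\sum_k\E\log\Big(1+\frac{c_0\sqrt t\,e^{\iota_k}}{\Lambda}\Big),\label{resolv}
\end{align}
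where $\iota_k=(|V_k|^2-|V_k-Y|^2)/(2b)$. By \eqref{cond},
\begin{align}
\iota_k\leq\frac{ts}{2b}+1+q_k,\qquad q_k=\frac{|V_k-Y^*|^2-|V_k-Y|^2}{2b}.
\end{align}

In the Gaussian model, $q_k$ is a sum of $t$ independent terms. They are centered because $(V,Y)\sim(V,Y^*)$. Since $Y-Y^*\sim\gamma_2$, each term is a product of two Gaussian variables whose standard deviations multiply to $O(\rho^{-1/2})$. Hence $\E e^{\epsilon q_k}\leq e^{O(t\epsilon^2/\rho)}=N^{O(1)}$. By \eqref{dom}, the same bound holds in the actual model.

Now use $\log(1+u)\leq u^\epsilon/\epsilon$. For large $c_1$, the sum in \eqref{resolv} is at most one, so $D(Y\|\gamma_s|\cC)=O(\log N)$. As $\E|Y|^2\geq(t-1)s$, we get $h(Y|\cC)\geq\frac t2\log(2\pi es)-O(\log N)$. This proves \eqref{claim1}.

For \eqref{claim2}, give the points $v\in\cC_k$ probabilities proportional to $\gamma_{s+b}(v)/\mu(v)$. The cross-entropy bound and Jensen's inequality give $H(V_k|\cC)\leq\E\log(1+e^\ell)$, where
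\begin{align}
\ell=\log\frac{\mu(V_k)}{\gamma_{s+b}(V_k)}=\log\Lambda+\frac t2\log\Big(1+\frac sb\Big)-\frac{s|V_k|^2}{2b(s+b)}.
\end{align}
Here $s/b=2\rho/K$, so $\E\ell=\frac t2\log(1+2\rho/K)+O(\epsilon^{-1}\log N)=\Theta(t)$. Also $\operatorname{Var}\ell=O(t)$, so the negative part of $\ell$ has mean $O(1)$. Thus $\E\log(1+e^\ell)\leq\E\ell+O(1)$, which proves \eqref{claim2}.

\paragraph{Step 3: Channel inputs.}
Independently for each $n$, draw a uniform point of the interval $((n-1)K/N,nK/N)$, and let $J_n$ be its ceiling. The laws $\pi_n$ of the $J_n$ average to the uniform law on $\{1,\dots,K\}$, and $\pi_n(k)\leq N/K$. Each $k$ lies in the support of at most two non-constant $J_n$. Put
\begin{align}
u_n=V_{J_n}-\sum_k\pi_n(k)V_k,\qquad e_n=\frac{\psi\beta}{N-1}\sum_{j\neq n}u_j.
\end{align}
Given $V$, the $u_n$ are independent and centered, and $\|u_n\|^2\leq b$. So $\|e_n\|^2=O(\rho/N)=O(\epsilon^3\rho)$, and these $N$ numbers differ by $O(\rho/N^2)=O(P)$.

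Let $G_{1:N}$ be zero-sum noise of variance $g=2\rho\phi-\max_n\|e_n\|^2=\Theta(\epsilon\rho)$. Define
\begin{align}
H_n=G_n-e_n,\qquad T_n=\psi\beta V_{J_n}+\phi S+H_n,\qquad X_n=T_n/N.
\end{align}
The terms $e_n$ cancel the fluctuations $u_n$, so $\sum_nX_n=S$. The variance $g_n=\|H_n\|^2$ satisfies $2\rho\phi-O(P)\leq g_n\leq2\rho\phi$.

In the Gaussian model, $\beta V_k-S$ is independent of $S$ and has variance $\beta(K-1)=2\rho/\psi$. Given $V$, the vector $H_n$ is centered and independent of $(J_n,\cC)$. Therefore
\begin{align}
\|T_n\|^2\leq2\rho+2\rho\psi+2\rho\phi=4\rho,
\end{align}
and the power constraint holds.

\paragraph{Step 4: The mask hides the fluctuation.}
We claim that
\begin{align}\label{claim3}
\bD(H_n\|\gamma_g|V)=O(\epsilon/\rho).
\end{align}
Let $\Xi$ be the $t\times K$ matrix with columns $V_k-S/\beta$. Then $u_j=\Xi\alpha_j$, where $\alpha_j\in\mathbb R^K$ is the indicator vector of $J_j$ minus $\pi_j$. By \eqref{cond}, $\|\Xi\|_{\rm op}/\sqrt b$ is at most one plus the norm of a standard Gaussian $(t-1)\times K$ matrix. That norm exceeds $\sqrt t+\sqrt K+x$ with probability at most $e^{-x^2/2}$ \cite{DS}. For every value of $V$, convexity bounds the divergence by $O(\|\Xi\|_{\rm op}^2/g)$. So the event $\|\Xi\|_{\rm op}^2>16bt$ contributes $O(1)$ to $D(H_n\|\gamma_g|V)$.

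Fix $V$ outside this event, and put
\begin{align}
y=\frac{32bt}{g(N-1)^2}=O(\epsilon^2).
\end{align}
For each non-constant $J_j$ with $j\neq n$, let $\chi_j\in\mathbb R^K$ have independent $\mathcal N(0,1/y)$ entries on the support of $\pi_j$, and zeros elsewhere. The covariance of $\frac{\psi\beta}{N-1}\Xi\sum_j\chi_j$ is at most $gI_t$. Hence $G_n$ has the law of this vector plus independent Gaussian noise. Data processing and the $\chi^2$ bound on divergence give, for this value of $V$,
\begin{align}
D(H_n\|\gamma_g)\leq\sum_jD(\chi_j-\alpha_j\|\chi_j)\leq\sum_j\log\E\,e^{y\,\alpha_j\cdot\alpha_j'},
\end{align}
where $\alpha_j'$ is an independent copy of $\alpha_j$. The product $\alpha_j\cdot\alpha_j'$ has mean zero and absolute value at most two. Its second moment is at most $\sum_k\pi_j(k)^2\leq N/K$. So the last sum is at most
\begin{align}
\frac{N^2y^2}{K}=O(\epsilon^4/P)=O(\epsilon^{-1}\log N)=O(t\epsilon/\rho),
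\end{align}
which proves \eqref{claim3}.

\paragraph{Step 5: Achievable rate.}
The vector $V_k$ estimates $S$ with error at most $2\rho/(1+\psi)$. Also $\bh(H_n|V)\geq\frac12\log(2\pi eg_n)-\bD(H_n\|\gamma_g|V)$. Reveal $J_n$, $V_{J_n}$ and $\phi S+H_n$ to the eavesdropper, in this order. By \eqref{claim2} and \eqref{claim3},
\begin{align}
\bI(V;X_n|\cC)&\leq\frac12\log\Big(1+\frac{2\rho}K\Big)+\frac12\log\Big(1+\frac{2\rho\phi^2}{(1+\psi)g_n}\Big)+O(\epsilon/\rho)\notag\\
&=\frac12\log\frac{2(K+2\rho)}{K(1+\psi)}+O(\epsilon/\rho)
=\frac12\log\frac{2(K-1)}{K}+O(\epsilon/\rho).
\end{align}
The last step uses $1+\psi=(K+2\rho)/(K-1)$. Subtracting this from \eqref{claim1}, we obtain
\begin{align}
\Gamma(P)\geq\frac12\log\frac{sK}{2(K-1)}-O(\epsilon/\rho)=\frac12\log\Big(\rho+1-\frac\phi2\Big)-O(\epsilon/\rho).
\end{align}
By Lemma~\ref{tables}, $\kappa\geq1-O(\epsilon)$. This proves Theorem~\ref{thm3}.

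\section{Conclusion}
We studied one-round PIR over the Gaussian MAC with unit gains, equal powers and unrestricted queries, in the limit of many messages. We determined the capacity to within $1/N$ nats at every power, and exactly whenever $N/(2\rho+2)$ is an integer. We also showed that the constant $\kappa$ in $\frac12\log(\rho+\kappa)$ tends to one when $P\log N\to0$, and to one half when $P\to\infty$. We did not determine $\kappa$ in general when $P$ lies between the orders $1/\log N$ and one. The exact capacity for fixed $M$ also remains open, as does the question whether short queries can achieve the same rates.

\begin{thebibliography}{99}\small
\bibitem{Chor} B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan. Private information retrieval. \emph{J. ACM}, 45(6):965--981, 1998.
\bibitem{SJ} H. Sun and S. A. Jafar. The capacity of private information retrieval. \emph{IEEE Trans. Inf. Theory}, 63(7):4075--4088, 2017.
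\bibitem{BU} K. Banawan and S. Ulukus. Noisy private information retrieval: On separability of channel coding and information retrieval. \emph{IEEE Trans. Inf. Theory}, 65(12):8232--8249, 2019. arXiv:1807.05997.
\bibitem{SC} O. Shmuel and A. Cohen. Private information retrieval over Gaussian MAC. \emph{IEEE Trans. Inf. Theory}, 67(8):5404--5419, 2021. Corrections, with O. Elimelech, 70(10):7521--7524, 2024.
\bibitem{NG} B. Nazer and M. Gastpar. Compute-and-forward: Harnessing interference through structured codes. \emph{IEEE Trans. Inf. Theory}, 57(10):6463--6486, 2011.
\bibitem{EC1} O. Elimelech and A. Cohen. On PIR and SPIR over Gaussian MAC. \emph{IEEE Trans. Commun.}, 73(12):14124--14136, 2025.
\bibitem{EC2} O. Elimelech and A. Cohen. The price of privacy over Gaussian multiple-access channels. arXiv:2612.33000, 2026.
\bibitem{WNPS} M. P. Wilson, K. Narayanan, H. D. Pfister, and A. Sprintson. Joint physical layer coding and network coding for bidirectional relaying. \emph{IEEE Trans. Inf. Theory}, 56(11), 2010.
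\bibitem{BE} R. Bitar and S. El Rouayheb. Staircase-PIR: Universally robust private information retrieval. arXiv:1806.08825, 2018.
\bibitem{SH} S. Song and M. Hayashi. Equivalence of non-perfect secret sharing and symmetric private information retrieval with general access structure. arXiv:2101.11194, 2021.
\bibitem{LKPS} Y. Liang, G. Kramer, H. V. Poor, and S. Shamai. Compound wiretap channels. \emph{EURASIP J. Wireless Commun. Netw.}, 2009.
\bibitem{BGI} E. Boyle, N. Gilboa, and Y. Ishai. Function secret sharing. In \emph{EUROCRYPT}, 2015.
\bibitem{KLC} W. Kang, N. Liu, and W. Chong. The Gaussian multiple access diamond channel. \emph{IEEE Trans. Inf. Theory}, 61(11), 2015.
\bibitem{KT} A. Kolchinsky and B. D. Tracey. Estimating mixture entropy with pairwise distances. \emph{Entropy}, 19(7):361, 2017.
\bibitem{Oz} L. Ozarow. On a source-coding problem with two channels and three receivers. \emph{Bell Syst. Tech. J.}, 59(10), 1980.
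\bibitem{Tal} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6(3):587--600, 1996.
\bibitem{AC} J. M. Altschuler and S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520, 2023.
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 51(4):1261--1282, 2005.
\bibitem{Cuff} P. Cuff. Distributed channel synthesis. \emph{IEEE Trans. Inf. Theory}, 59(11):7071--7096, 2013.
\bibitem{LE} C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Trans. Inf. Theory}, 64(11):6967--6978, 2018.
\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 2001.
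\end{thebibliography}

\end{document}
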